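# One Visible State Suffices for Online Inverse Reinforcement Learning under Occlusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Online inverse reinforcement learning (IRL) under occlusion tries to learn an expert's preferences in places that the learner never sees. Existing guarantees concern the likelihood of the visible data and leave open whether the hidden reward can be recovered. We show that one visible state is enough. Consider a maximum entropy expert that may wait or move, in any connected MDP whose moves can be retraced. For almost every reward built from a motion feature and region features, the return times at any one state determine the reward up to a symmetric relabeling of the regions. Every state may be its own region. On a graph of known size, the same data also determine the graph. For arbitrary dynamics and binary state features, the ambiguity is finite and explicitly bounded. An incremental learner that keeps $K+2$ running averages for $K$ state features converges to the true reward, up to this ambiguity, at the parametric rate. Finally, on every bounded-degree graph with $n$ cells, recovery from polynomially many observations requires $\Omega(\sqrt n/\log n)$ visible cells.

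## 1 Introduction

IRL infers a reward function from observed behavior [15]. In the application that motivates its online and occluded variants, a robot watches a continuous patrol from a fixed vantage point and must learn how the patroller behaves out of sight [5, 6]. Arora, Doshi and Banerjee [1, 2] formalized this as incremental IRL (I2RL), a sequence of sessions that pass along a short summary of the data.

Their analysis concerns the log likelihood of the observed portions of the trajectories. Two rewards can give those portions the same distribution and still disagree about the hidden states. No likelihood guarantee separates such rewards. A more basic question thus remains: how much must the learner see for the hidden reward to be determined?

We show that a single state suffices, however large the hidden area and however many cycles it contains. The uniqueness is global, it holds for each fixed MDP satisfying our assumptions, and only the reward is assumed generic. We describe the remaining ambiguity exactly, and we give an I2RL method that reaches the true reward without a good initialization. We also show that a small field of view has an exponential price in data.

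Results are stated and discussed in Section 3, and Section 4 tests their hypotheses on examples. Complete proofs are in the supplement.

## 2 Background on IRL

### 2.1 Maximum Entropy IRL

The expert's MDP has a finite state set $S$ of size $n\ge2$ and transition function $T$. Every state has an action *wait*, which leaves the state unchanged. The other actions are *moves*, and they may be stochastic. Put
$$W(s,s')=\sum_{\text{moves }a}T(s'\mid s,a).$$
We assume that $W$ is irreducible. The MDP is **two-way** if $W(s,s')>0$ implies $W(s',s)>0$.

Rewards have the form
$$R(s,a)=\theta_0\,\mathbf 1[a\text{ is a move}]+r(s),\qquad r(s)=\sum_{k=1}^K\theta_k\phi_k(s),$$
with binary features $\phi_k$. Adding a constant to $r$ has no effect, so we take $1,\phi_1,\dots,\phi_K$ to be linearly independent.

We speak of **region features** when $S$ is partitioned into a home region, containing the vantage state, and regions $1,\dots,K$ with indicators $\phi_k$. A motion feature together with region indicators is the type of reward used in the patrol experiment of [1]. Singleton regions give all state rewards.

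Maximum entropy IRL [19] gives a trajectory probability proportional to $\prod e^{R(s,a)}T(s'\mid s,a)$. We use this model without discounting. Let $\varepsilon=e^{\theta_0}$, and let $\lambda,\psi$ be the Perron eigenvalue and right eigenvector of $\mathrm{diag}(e^r)(I+\varepsilon W)$. As the horizon grows, the model converges to the Markov process
$$\Pr(a,s'\mid s)=e^{R(s,a)}\,T(s'\mid s,a)\,\frac{\psi(s')}{\lambda\psi(s)},\tag{1}$$
which we call the **patrol**. For deterministic dynamics it is the soft-optimal average-reward policy [18].

### 2.2 IRL under Occlusion

Under occlusion, the learner sees states and actions only inside a visible subset of $S$. Earlier methods drop the hidden steps [5], complete them by expectation-maximization [1, 2, 6], or marginalize them [17]. To our knowledge, none is known to recover the hidden reward. The identifiability theory of Cao, Cohen and Szpruch [8] starts from the entire policy, which is unavailable here.

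The closest mathematical results concern inverse problems on graphs. De la Peña, Gzyl and McDonald [9] recover a walk on a tree from boundary hitting data. Blåsten, Isozaki, Lassas and Lu [4] recover a graph and a reversible walk, for all weights, under their Two-Points Condition. That condition cannot hold with only one observed vertex. Boyer, Garzella and Guevara Vasquez [7] obtain uniqueness for almost all pairs of potentials, provided that a linearized problem is solvable. Benjamini et al. [3] study what the return times at one vertex reveal about a graph's spectrum.

Friedland [11] shows that a spectrum leaves finitely many possible diagonal scalings of a matrix with nonzero principal minors. Theorem 1 below is in that spirit. Generic uniqueness up to symmetry has a precedent in Kappeler's work on periodic lattices [12].

## 3 IRL from a Single Vantage State

### 3.1 Framework

Fix a vantage state $o$ and let $H=S\setminus\{o\}$.

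**Definition 1 (Return law).** Whenever the expert is at $o$, record $\tau=0$ if it waits. Otherwise record the number $\tau\ge1$ of steps until it is next at $o$. These records are i.i.d. Their distribution $p_\ell=\Pr(\tau=\ell)$ is the *return law*. Let $[\theta]$ be the set of all weight vectors with the same return law as $\theta$.

Any learner that sees $o$ obtains these records. Our uniqueness statements therefore apply to every nonempty visible set.

**Definition 2 (Generic weights).** Let $\mathbb F$ be the field generated over $\mathbb Q$ by the entries of $W$. The vector $\theta$ is *generic* if $e^{\theta_0},\dots,e^{\theta_K}$ are algebraically independent over $\mathbb F$.

Since $\mathbb F$ is countable, Lebesgue-almost every $\theta$ is generic.

A *class* is a maximal set of states with the same feature vector. Let $J$ be the set of classes that meet $H$. An *excursion* is a path from $o$ to $o$ whose intermediate states lie in $H$. Its weight is the product of the entries of $W$ along it. Let $c_\alpha\ge0$ be the total weight of the excursions with $\alpha_j$ intermediate visits to class $j$, for each $j\in J$. Then
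$$g(y):=\sum_\alpha c_\alpha y^{-\alpha}=W_{oo}+W_{oH}(Y-W_{HH})^{-1}W_{Ho},\tag{2}$$
where $Y$ is diagonal with entry $y_j$ at the states of class $j$. The series converges when all $|y_j|$ are large.

**Definition 3 (Symmetry).** For region features, a *symmetry* is a permutation of the regions $1,\dots,K$ that leaves $g$ unchanged.

Symmetries depend only on the dynamics and the regions, not on the reward.

### 3.2 Recovery Guarantees

We begin with arbitrary dynamics and features. Let $\Sigma$ be the group of permutations of the set $\{\phi(s):s\in S\}$ that fix $\phi(o)$ and are restrictions of affine maps.

**Theorem 1 (Finite ambiguity).** *If $\theta$ is generic, then so is every member of $[\theta]$. At most $n$ move weights $\theta_0'$ occur in $[\theta]$, and only one occurs if $W(o,o)>0$. Each occurs in at most $|\Sigma|$ members.*

For region features $|\Sigma|=K!$, so much ambiguity could remain. Our main result removes all of it that is avoidable.

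**Theorem 2 (One state determines the reward).** *Take any two-way MDP, any region features and any vantage state. Let $\theta$ be generic and $\theta'$ arbitrary. Then $\theta'\in[\theta]$ if and only if $\theta'_0=\theta_0$ and some symmetry $\sigma$ satisfies $\theta'_{\sigma(k)}=\theta_k$ for $k=1,\dots,K$.*

*If all regions are singletons and $W$ is symmetric, the symmetries are exactly the permutations of $S$ that fix $o$ and preserve $W$.*

The idea is as follows. The return law reveals $g$ along a line, whose direction encodes the state reward and whose base point encodes the move weight. A second explanation of the data turns out to depend algebraically on the first. Sliding the base point along $(1,\dots,1)$ while turning the line can keep a given point fixed. Differentiating along this motion shows that the second explanation does not vary with the move weight. It can then be read off in the limit of rare moves, where it is a permutation of the first.

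The proof also applies when the dynamics are unknown, a direction raised in [1]. A **floor plan** is a connected simple graph with one deterministic move in each direction along each edge, and with singleton regions.

**Theorem 3 (Unknown floor plan).** *Let $\theta$ be generic for a floor plan $G$ with $n$ cells. Suppose that a patrol with arbitrary weights $\theta'$, on a floor plan $G'$ with at most $n$ cells, has the same return law at a cell $o'$. Then $\theta_0'=\theta_0$, and some isomorphism $G\to G'$ sends $o$ to $o'$ and carries $r$ to $r'$ up to a constant.*

*For almost every $\theta$, the same holds for soft-optimal (maximum causal entropy) experts with a known discount $\gamma\in(0,1)$.*

### 3.3 An Incremental Method

Let $\Theta\subset\mathbb R^{K+1}$ be a compact set containing the true weights. Write $p(\theta)=(p_0,\dots,p_{2n-1})$. Before the first session, draw a $(K+2)\times2n$ matrix $\Xi$ with independent standard normal entries. Let $\Xi_\ell$ denote its column for $p_\ell$, and set $\Xi_\ell=0$ for $\ell\ge2n$. Session $i$ receives one record $\tau_i$ and computes
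$$\mu_i=\frac{i-1}{i}\mu_{i-1}+\frac1i\,\Xi_{\tau_i},\qquad \theta^i\in\arg\min_{\theta'\in\Theta}\|\Xi p(\theta')-\mu_i\|.$$
The averaging step has the same form as in [1], but it does not involve an earlier estimate of the reward. Only $i$ and the $K+2$ numbers in $\mu_i$ pass between sessions. The use of a few generic measurements follows [16].

**Theorem 4 (Convergence to the true reward).** *In the setting of Theorem 1, let $\theta\in\Theta$ be generic. For almost every $\Xi$ there is a finite $C$ such that, for all $i\ge1$ and $\delta\in(0,1/2)$,*
$$\mathrm{dist}(\theta^i,[\theta])\le C\sqrt{\log(1/\delta)/i}$$
*with probability at least $1-\delta$. Moreover, $\mathrm{dist}(\theta^i,[\theta])\to0$ almost surely.*

The constant depends on the instance, and we do not claim that the minimization takes polynomial time. Some ill-conditioning is unavoidable for every learner.

**Theorem 5 (Price of a narrow view).** *For each $\Delta$ there are $c,C>0$ with the following property. Take any floor plan with $n$ cells and maximum degree at most $\Delta$, any $v\ge1$ visible cells, and $\theta_0=0$. There are rewards $r,r'$, bounded by $C$, such that $r-r'$ is at sup-distance at least $1/2$ from every constant. Yet for all $N$, the visible records of $N$ steps from the same visible start have total variation distance at most*
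$$CN^2n^5\exp\left(-\frac{cn}{v^2\log n}\right).$$

On a floor plan without automorphisms, uniformly accurate recovery from polynomially many steps therefore needs $v=\Omega(\sqrt n/\log n)$. The proof adapts the idea behind exponential instability in inverse boundary problems [14], using the Borsuk–Ulam argument familiar from nonlinear approximation [10].

## 4 Examples

**Hallways and rooms.** In a two-way MDP, a symmetry preserves each region's distance from $o$. If these distances are distinct, Theorem 2 determines the weights uniquely. In a rectangular grid, a cell fixed by no nontrivial symmetry of the rectangle determines almost every reward on all the cells.

**A one-way ring.** With singleton regions, $g=\prod_j y_j^{-1}$. All $K!$ rearrangements of the hidden rewards have the same return law, so the bound $|\Sigma|$ in Theorem 1 is attained.

**The two-way assumption is needed.** For $o\to1\rightleftarrows2\to o$, the function $\Gamma$ of Lemma 1 below is
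$$\varepsilon^3/\big((zb_1-1)(zb_2-1)-\varepsilon^2\big).$$
Every $\varepsilon>1$ other than $\sqrt3$ has a partner $\varepsilon'\ne\varepsilon$ with the same value of $(1-\varepsilon^2)/\varepsilon^3$. When $b_1/b_2$ is large, we can choose positive $b_1',b_2'$ whose sum and product are $(\varepsilon'/\varepsilon)^3$ times the original ones. Thus even the move weight is ambiguous on an open set of rewards.

**Waiting is needed.** Remove the wait action from the tree with edges $ox$, $xs$ and $xs'$. The return law then depends on $r(s),r(s')$ only through $e^{r(s)}+e^{r(s')}$.

## 5 Concluding Remarks

For almost every reward in a two-way MDP, occlusion of all but one state leaves only symmetric relabelings undetermined. A learner with a short running summary can recover the reward up to those relabelings. The cost of occlusion lies in the amount of data required.

The results exclude nongeneric weights, including unknown exact ties between regions. For overlapping features we prove finite ambiguity but no exact description. Causal entropy experts with stochastic dynamics, and efficient algorithms for wider fields of view, remain open.

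## References

[1] S. Arora, P. Doshi, B. Banerjee. A framework and method for online inverse reinforcement learning. arXiv:1805.07871, 2018.

[2] S. Arora, P. Doshi, B. Banerjee. I2RL: online inverse reinforcement learning under occlusion. *Auton. Agents Multi-Agent Syst.*, 2021.

[3] I. Benjamini, G. Kozma, L. Lovász, D. Romik, G. Tardos. Waiting for a bat to fly by (in polynomial time). *Combin. Probab. Comput.*, 2006.

[4] E. Blåsten, H. Isozaki, M. Lassas, J. Lu. Inverse problems for discrete heat equations and random walks for a class of graphs. arXiv:2107.00494, 2021.

[5] K. Bogert, P. Doshi. Multi-robot inverse reinforcement learning under occlusion with interactions. *AAMAS*, 2014.

[6] K. Bogert, J. F.-S. Lin, P. Doshi, D. Kulić. Expectation-maximization for inverse reinforcement learning with hidden data. *AAMAS*, 2016.

[7] J. Boyer, J. Garzella, F. Guevara Vasquez. On the solvability of the discrete conductivity and Schrödinger inverse problems. arXiv:1510.02848, 2015.

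[8] H. Cao, S. Cohen, Ł. Szpruch. Identifiability in inverse reinforcement learning. *NeurIPS*, 2021.

[9] V. de la Peña, H. Gzyl, P. McDonald. Inverse problems for random walks on trees: network tomography. arXiv:math/0610821, 2006.

[10] R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 1989.

[11] S. Friedland. Inverse eigenvalue problems. *Linear Algebra Appl.*, 1977.

[12] T. Kappeler. Isospectral potentials on a discrete lattice III. *Trans. Amer. Math. Soc.*, 1989.

[13] S. Lang. *Algebra*, revised 3rd edition. Springer, 2002.

[14] N. Mandache. Exponential instability in an inverse problem for the Schrödinger equation. *Inverse Problems*, 2001.

[15] A. Ng, S. Russell. Algorithms for inverse reinforcement learning. *ICML*, 2000.

[16] T. Sauer, J. Yorke, M. Casdagli. Embedology. *J. Stat. Phys.*, 1991.

[17] P. S. Suresh, P. Doshi. Marginal MAP estimation for inverse RL under occlusion with observer noise. *UAI*, 2022.

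[18] E. Todorov. Linearly-solvable Markov decision problems. *NIPS*, 2006.

[19] B. Ziebart, A. Maas, J. A. Bagnell, A. Dey. Maximum entropy inverse reinforcement learning. *AAAI*, 2008.

## Supplement: Proofs

We use the following standard algebraic facts [13].

- A monic factor, over the fraction field, of a monic polynomial over an integrally closed domain has coefficients in that domain.
- A non-archimedean absolute value on a subfield of $\mathbb C$ extends to $\mathbb C$. If it is trivial on a field, it is trivial on that field's algebraic closure.
- Elements whose residues are algebraically independent over the residue field of $L$ are algebraically independent over $L$.
- The Gauss norm $\|\sum a_\ell z^\ell\|_\rho=\max_\ell|a_\ell|\rho^\ell$ is multiplicative.
- In characteristic zero, derivations extend uniquely to algebraic extensions.

### A. The return law as a rational function

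Put $b_s=\lambda e^{-r(s)}$, write $b_j$ for its value on class $j$, and let $B=\mathrm{diag}(b_s)_{s\in H}$. Define
$$\Gamma(z)=\varepsilon\, g\Big(\frac{zb-1}{\varepsilon}\Big)=\varepsilon W_{oo}+\varepsilon^2W_{oH}(zB-I-\varepsilon W_{HH})^{-1}W_{Ho}.\tag{3}$$

**Lemma 1.** *Two patrols have the same return law if and only if, after multiplying $b'$ by some positive constant,*
$$b'_o=b_o,\qquad\Gamma'=\Gamma.\tag{4}$$
*Among patrols with at most $n$ states, $p_0,\dots,p_{2n-1}$ determine the law.*

*Proof.* The factors $\psi$ in (1) cancel along closed paths. Summing over paths gives
$$p_0=1/b_o,\qquad \sum_{\ell\ge1}p_\ell z^{1-\ell}=\Gamma(z)/b_o.$$
So equal laws imply (4).

Conversely, the $(o,o)$ entry of the resolvent of $\mathrm{diag}(b)^{-1}(I+\varepsilon W)$ is $1/\big(z-(1+\Gamma(z))/b_o\big)$. Its largest positive pole is the Perron root, which is $1$ before rescaling. Hence (4) forces the constant to be $1$, and the laws agree.

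If $p_0,\dots,p_{2n-1}$ agree, then $\Gamma-\Gamma'=O(z^{-(2n-1)})$ at infinity. Its denominator has degree at most $2n-2$, so it vanishes. ∎

**Standing setup for A–C.** The vector $\theta$ is generic, and primed symbols refer to a second patrol satisfying (4). The second patrol uses the same MDP and features or, for Theorem 3, the floor plan $G'$. In both cases $K'\le K$, $|J'|\le|J|$, and $W'$ has entries in $\mathbb F$.

Multiplying $b$ and $b'$ by a common positive constant preserves (4). We may therefore assume
$$b_s=x_0\prod_{k=1}^K x_k^{\phi_k(s)},\qquad x_k=e^{-\theta_k}\ (k\ge1),$$
with $\varepsilon,x_0,\dots,x_K$ algebraically independent over $\mathbb F$. Then $\mathbb F(b)$ has transcendence degree $K+1$, and different classes have different values $b_j$. The ring $\mathcal O=\mathbb F[\varepsilon,b^{\pm1}]$ is a Laurent polynomial ring over $\mathbb F[\varepsilon]$, so it is integrally closed. Write $d_j=1/b_j$.

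**Lemma 2 (Every class produces a pole).** *Let $Q$ be the monic denominator of $\Gamma$ in lowest terms. Then $Q$ and $Q\Gamma$ lie in $\mathcal O[z]$, and*
$$Q|_{\varepsilon=0}=\prod_{j\in J}(z-d_j)^{m_j}\quad\text{with every }m_j\ge1.$$

*Proof.* Let $\chi(z)=\det\big(zI-B^{-1}(I+\varepsilon W_{HH})\big)$. It is monic, and both $\chi$ and $\chi\Gamma$ lie in $\mathcal O[z]$. Its monic factors $Q$ and $\chi/Q$ lie in $\mathcal O[z]$. Dividing $\chi\Gamma$ by $\chi/Q$ shows that $Q\Gamma$ does too. Setting $\varepsilon=0$ in $\chi$ gives the stated form of $Q$, with $m_j\ge0$.

Fix $j\in J$. Specialize $x_0$ to $1$, and specialize $x_k$ to $1/2$ if $\phi_k(j)=1$ and to $2$ otherwise. Then $d_j$ is strictly larger than every other $d_i$. Specialize $\varepsilon$ to any positive number. The poles of the specialized $\Gamma$ are roots of the specialized $Q$.

Some excursion visits class $j$, and we may insert any number of waits there. So for large $\ell$, the coefficient of $z^{-\ell}$ in $\Gamma$ is at least a positive constant times $d_j^{\,\ell}$. Hence $Q$ has a root of modulus at least $d_j$. Letting $\varepsilon\downarrow0$ gives $m_j\ge1$. ∎

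Let $|\cdot|_1$ be an extension to $\mathbb C$ of the $\varepsilon$-adic absolute value on $\mathbb F(b)(\varepsilon)$. It is trivial on $\mathbb F(b)$, and $|\varepsilon|_1<1$. Also put
$$q(\varepsilon)=\Gamma(0)=\varepsilon W_{oo}-\varepsilon^2W_{oH}(I+\varepsilon W_{HH})^{-1}W_{Ho}.$$
As a rational function of $\varepsilon$, this has degree at most $n$. It is nonconstant, because its $\ell$-th Taylor coefficient is $(-1)^{\ell-1}$ times the total weight of the excursions with $\ell$ steps.

**Lemma 3 (Matching).**

*(a) We have $K'=K$, and $\varepsilon',x_0',\dots,x_K'$ are algebraically independent over $\mathbb F$. The fields $\mathbb F(\varepsilon,b)$ and $\mathbb F(\varepsilon',b')$ have the same algebraic closure $\Omega$ in $\mathbb C$. Moreover, $q'(\varepsilon')=q(\varepsilon)$.*

*(b) If $\varepsilon'=\varepsilon$, there is a bijection $\sigma:J\to J'$ with $|b'_{\sigma(j)}-b_j|_1<1$ for all $j$.*

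*Proof.* (a) Let $\Omega$ be the algebraic closure of the field generated over $\mathbb F$ by $b_o$ and the coefficients of $Q$ and $Q\Gamma$. By (4), it lies in the algebraic closures of both fields in the statement. It contains $q(\varepsilon)$ and hence $\varepsilon$.

By Lemma 2, for each $j\in J$ it contains a pole $z_j$ with $|z_j-d_j|_1<1$. The residues of these poles and of $b_o$ generate a field of transcendence degree $K+1$ over $\mathbb F$, which is the residue field of $\mathbb F(\varepsilon)$. Thus $\Omega$ has transcendence degree at least $K+2$ over $\mathbb F$.

The two fields have transcendence degrees $K+2$ and at most $K'+2$. This proves the first two assertions. As $\varepsilon'$ is transcendental over $\mathbb F$, the matrix $I+\varepsilon'W'_{HH}$ is invertible, and we may evaluate (4) at $z=0$.

(b) The matrix $z_jB'-I-\varepsilon W'_{HH}$ is singular, because $z_j$ is a pole of $\Gamma'$. If $|z_jb'_i-1|_1>|\varepsilon|_1$ for all $i\in J'$, one term would strictly dominate its determinant. So some $i=\sigma(j)$ satisfies $|z_jb'_i-1|_1\le|\varepsilon|_1$, which gives $|b'_i-b_j|_1<1$. The $b_j$ have distinct residues, so $\sigma$ is injective. Finally, $|J'|\le|J|$. ∎

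### B. Proof of Theorem 1

Lemma 3(a) shows that members of $[\theta]$ are generic and satisfy $q(\varepsilon')=q(\varepsilon)$. This allows at most $n$ values of $\varepsilon'$. If $W_{oo}>0$, then $\Gamma(\infty)=\varepsilon W_{oo}$ determines $\varepsilon$. Since any member can play the role of $\theta$, it remains to count the members with $\varepsilon'=\varepsilon$.

Take $\sigma$ from Lemma 3(b). If the class of $o$ is in $J$, then $b'_o=b_o$ forces $\sigma$ to fix it. Otherwise extend $\sigma$ by fixing it.

Suppose integers $\nu_j$ satisfy $\sum_j\nu_j(1,\phi(\sigma j))=0$. Then $\prod_j(b'_{\sigma j})^{\nu_j}=1$. Taking residues gives $\prod_jb_j^{\nu_j}=1$, and so $\sum_j\nu_j(1,\phi(j))=0$. Thus $\sigma^{-1}$ preserves affine relations, and $\sigma\in\Sigma$.

Now let $b',b''$ be two solutions with the same $\sigma$. Both are generic, so substituting either for $b$ in $Q$ gives the reduced denominator of $\Gamma$. Write
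$$Q=\prod_j(z-d_j)^{m_j}+\varepsilon Q_1,\qquad Q_1\in\mathcal O[z].$$
All $b'_j,b''_j$ have absolute value $1$, and $\delta=\max_j|d'_j-d''_j|_1<1$. The coefficients of the two versions of $Q_1$ differ by at most $\delta$ in absolute value. Subtracting the two expressions for $Q$ shows that all coefficients of
$$\prod_{i\in J}(z-d_i')^{m_i}\sum_{j\in J}\frac{m_j(d'_j-d''_j)}{z-d'_j}$$
have absolute value at most $\max(\delta^2,|\varepsilon|_1\delta)$.

If $\delta>0$, divide by a difference $d'_j-d''_j$ of largest absolute value and take residues. The result is a nontrivial linear relation among simple fractions with distinct poles, which is impossible. Hence $b'=b''$, and the two weight vectors coincide. ∎

### C. Proofs of Theorems 2 and 3

Both MDPs are now two-way and have region features. In particular, the $b_j$ are algebraically independent over $\mathbb F(\varepsilon)$.

**Lemma 4 (The move weight).** $\varepsilon'=\varepsilon$.

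*Proof.* Let $\rho_j$ and $\kappa_j$ be the total weights of the excursions with exactly one and exactly two intermediate visits, respectively, all in class $j$. Since the MDP is two-way, some $\rho_j$ is positive. Define the strictly decreasing function
$$\omega(\varepsilon)=\min_{j:\rho_j>0}\frac{\rho_j+\varepsilon\kappa_j}{\varepsilon^2\rho_j^2},\qquad\varepsilon>0.$$
The two patrols have the same function $\omega$: either they share the model, or both are floor plans and $\omega(\varepsilon)=\varepsilon^{-2}$. By Lemma 3(a) their roles can be exchanged. It therefore suffices to prove $\omega(\varepsilon')\le\omega(\varepsilon)$.

Let $i$ attain the minimum at $\varepsilon$. Choose distinct positive values $|d_j|_2$ for $j\in J$, with $|d_i|_2=1$ the largest. Give a polynomial in the $d_j$ over $\mathbb F(\varepsilon)$ the largest value of a monomial that occurs in it. Extend this absolute value to $\mathbb C$. It is trivial on $\mathbb F(\varepsilon')$, since $q'(\varepsilon')=q(\varepsilon)$.

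*Each $|d_j|_2$ is the absolute value of a pole.* The monic factors $Q$ and $\chi/Q$ of $\chi$ have coefficients in $\mathbb F[\varepsilon,d]$. Setting $\varepsilon=0$ can only delete monomials in $(d,z)$, so it cannot increase their Gauss norms. On the other hand, for every $\rho>0$,
$$\|\chi\|_\rho\le\prod_{s\in H}\max(\rho,|d_s|_2)=\big\|\chi|_{\varepsilon=0}\big\|_\rho .$$
By multiplicativity neither norm decreases, so $\|Q\|_\rho=\prod_j\max(\rho,|d_j|_2)^{m_j}$. This norm also equals $\prod_\zeta\max(\rho,|\zeta|_2)$ over the roots $\zeta$ of $Q$. The claim follows from $m_j\ge1$.

*Each pole has absolute value $|d'_j|_2$ for some $j$.* Expand $\det(zB'-I-\varepsilon'W'_{HH})$ in the monomials $\prod_{s\in A}(zb'_s)$. Up to sign, the coefficients are principal minors of $I+\varepsilon'W'_{HH}$. They are nonzero because $\varepsilon'$ is transcendental, so they have absolute value $1$. If no $|zb'_s|_2$ equals $1$, the term with $A=\{s:|zb'_s|_2>1\}$ strictly dominates, and $z$ is not a pole.

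Since $|J'|\le|J|$, the values $|d'_j|_2$ are a rearrangement of the values $|d_j|_2$. Exactly one class $i'$ has $|d'_{i'}|_2=1$, and the other values are smaller.

Let $\Gamma_1,\Gamma_2$ be the coefficients of $z^{-1},z^{-2}$ in (3). In the residue field,
$$\Gamma_1\equiv\varepsilon^2\rho_id_i,\qquad\Gamma_2\equiv\varepsilon^2(\rho_i+\varepsilon\kappa_i)d_i^2,$$
and the same formulas hold for the primed patrol with $i'$. Hence $\rho'_{i'}>0$. Comparing $\Gamma_2/\Gamma_1^2$ gives
$$\frac{\rho_i+\varepsilon\kappa_i}{\varepsilon^2\rho_i^2}\equiv\frac{\rho'_{i'}+\varepsilon'\kappa'_{i'}}{(\varepsilon'\rho'_{i'})^2}.$$
Both sides are algebraic over $\mathbb F(\varepsilon)$, so they are equal as numbers. Thus $\omega(\varepsilon')\le\omega(\varepsilon)$. ∎

Put $t=1/\varepsilon$. Below, $ub-t$ denotes the vector $(ub_j-t)_{j\in J}$.

**Lemma 5 (Independence along a line).** *For a two-way MDP and $t,(b_j)_{j\in J}$ algebraically independent over $\mathbb F$, the $2|J|$ functions*
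$$u\mapsto(\partial_jg)(ub-t),\qquad u\mapsto u\,(\partial_jg)(ub-t)$$
*are linearly independent over $\mathbb C$.*

*Proof.* After clearing denominators, independence means that some minor, a polynomial in $(t,b)$ over $\mathbb F$, is nonzero. It therefore suffices to prove independence for one numerical choice of $(t,b)$. In this proof all limits use the ordinary absolute value.

Let $\ell_i$ be the least $|\alpha|=\sum_j\alpha_j$ with $c_\alpha>0$ and $\alpha_i\ge1$. Let $D_i$ be the distance from $o$ to the hidden states of class $i$. An excursion visiting that class needs $D_i$ steps each way, and a shortest path can be retraced. Hence $\ell_i=2D_i-1$.

A shortest such excursion visits class $i$ only at its midpoint. Its other intermediate states are at distance less than $D_i$ from $o$. Therefore
$$c_\alpha>0,\ \ \alpha_i\ge1,\ \ |\alpha|=\ell_i\quad\Longrightarrow\quad\alpha_i=1,\ \text{ and }\ \ell_j<\ell_i\text{ whenever }j\ne i,\ \alpha_j>0.\tag{5}$$
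Summing over these $\alpha$, put
$$h_i(z)=\sum_\alpha c_\alpha\prod_{j\ne i}(zb_j-1)^{-\alpha_j}.$$
The rational function $h_i(1/b_i)$ of $b$ is positive when $b$ is positive and $b_i$ is its strictly smallest entry. We can therefore fix distinct positive $b_j$ with $h_i(1/b_i)\ne0$ for all $i$.

Substitute $u=tz$, so that $y_j=t(zb_j-1)$. The functions in the lemma have the same span as
$$E_j=y_j\partial_jg=-\sum_\alpha\alpha_jc_\alpha y^{-\alpha},\qquad F_j=t\,\partial_jg=\frac{E_j}{zb_j-1}.$$
Choose disjoint small closed discs centered at the points $1/b_i$. For large $t$, the series converge uniformly on their boundary circles. For each $i$, apply the two functionals
$$f\mapsto t^{\ell_i}\oint_i f\,dz,\qquad f\mapsto t^{\ell_i}\oint_i(zb_i-1)f\,dz.$$

Terms with $\alpha_i=0$ are holomorphic in disc $i$ and contribute nothing. Terms with $|\alpha|>\ell_i$ contribute $O(1/t)$ in total. By (5), the limit as $t\to\infty$ of the $2\times2$ block $(i,j)$ is zero unless $j=i$ or $\ell_j<\ell_i$.

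The limiting diagonal block is obtained by integrating $-h_i/(zb_i-1)$ and $-h_i/(zb_i-1)^2$ against $1$ and $zb_i-1$. It is triangular, and both diagonal entries are nonzero multiples of $h_i(1/b_i)$. The limiting matrix is thus block triangular and invertible. The functions are independent for all large $t$. ∎

**Proof of Theorem 2 and the undiscounted part of Theorem 3.** By Lemma 4, substituting $z=\varepsilon u$ in (4) gives
$$g(ub-t)=g'(ub'-t).\tag{6}$$
Consider the derivations $\mathcal D_1=\partial/\partial t$ and $\mathcal D_2=\sum_j\partial/\partial b_j$ of $\mathbb F(t,b)$. Extend them to $\Omega$, which contains $b'$ by Lemma 3(a), and then to $\Omega(u)$ by letting them annihilate $u$.

The derivation $u\mathcal D_1+\mathcal D_2$ annihilates every $ub_j-t$, and hence the left side of (6). Applying it to the right side and dividing by $u$ gives
$$\sum_{j\in J'}\big(u\,\mathcal D_1b'_j+\mathcal D_2b'_j-1\big)\,(\partial_jg')(ub'-t)=0.$$
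By Lemma 3(a), Lemma 5 applies to the primed patrol. Hence $\mathcal D_1b'_j=0$ for every $j$.

Apply $\mathcal D_1$ to the monic minimal polynomial relation of $b'_j$ over $\mathbb F(t,b)$. The result is a relation of lower degree, so the coefficients do not depend on $t$. Thus $b'_j$ is algebraic over $\mathbb F(b)$.

The absolute value $|\cdot|_1$ is trivial on such elements. The inequality in Lemma 3(b) therefore becomes the equality
$$b'_{\sigma(j)}=b_j\qquad(j\in J).$$
Since $b'_o=b_o$, the map $\sigma$ fixes the home region if that region meets $H$, and $\theta'_{\sigma(k)}=\theta_k$. The quantities $ub_j-t$ are algebraically independent over $\mathbb F$. So (6) says that $g'$ is $g$ with its variables relabeled by $\sigma$. In the setting of Theorem 2, this means that $\sigma$ is a symmetry. Conversely, relabeling by a symmetry gives (4), and Lemma 1 applies.

Finally, suppose that the regions are singletons and $W$ is symmetric. For large positive $y$, put $A=(Y-W_{HH})^{-1}$ and $w=AW_{Ho}$. Irreducibility gives $w>0$, and differentiation gives
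$$\partial_sg=-w_s^2,\qquad\partial_{s'}w_s=-A(s,s')\,w_{s'}.$$
Thus $g$ determines $w$ and then $A$. These give $W_{HH}=Y-A^{-1}$ and $W_{Ho}=A^{-1}w$, while $W_{oo}=g(\infty)$. So $\sigma$, extended to the vantage state, carries $W$ to $W'$. Conversely, every permutation that fixes $o$ and preserves $W$ preserves $g$. ∎

**Discounted experts.** On a floor plan, the soft Bellman equation is
$$V=r+\log\big((I+\varepsilon W)e^{\gamma V}\big).$$
Its policy is the patrol (1) for the reward $\tilde r=r-(1-\gamma)V$, with $\lambda=1$ and $\psi=e^{\gamma V}$.

Fix $\varepsilon$. The map $r\mapsto V$ is a diffeomorphism: it is bijective by contraction, and its inverse has Jacobian $I-\gamma P$ with $P$ stochastic. Modulo constants, the map
$$V\mapsto\tilde r=\gamma V-\log\big((I+\varepsilon W)e^{\gamma V}\big)$$
is also a diffeomorphism, with inverse given by the Perron vector. Both maps respect constant shifts and commute with graph isomorphisms. By Fubini's theorem, $(\theta_0,\tilde r)$ is generic for almost every $\theta$. The undiscounted result now completes Theorem 3. ∎

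### D. Proof of Theorem 4

By Lemma 1, $[\theta]$ is the fiber of the analytic map $p$ through $\theta$. By Theorem 1, it is finite and consists of generic points.

Some $(K+1)\times(K+1)$ minor of the Jacobian $Dp$ is not identically zero. Otherwise the constant rank theorem would give an open set of points with infinite fibers. This minor is analytic and algebraic over $\mathbb F(e^{\theta_0},\dots,e^{\theta_K})$, with the $\theta_k$ regarded as variables. It thus satisfies a polynomial equation over $\mathbb F[e^{\theta_0},\dots,e^{\theta_K}]$ with nonzero constant term, and it cannot vanish at a generic point. Hence $Dp$ is injective at every point of $[\theta]$. Almost surely, so is $\Xi Dp$.

Next consider the pairs $(\Xi,\theta')$ with $\theta'\notin[\theta]$ and $\Xi(p(\theta')-p(\theta))=0$. These $K+2$ equations have independent derivatives in $\Xi$, while $\theta'$ has $K+1$ coordinates. The pairs form a manifold whose dimension is one less than that of the space of matrices. Its projection to that space is null, so almost every $\Xi$ admits no such $\theta'$.

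Injectivity of the derivative near $[\theta]$ and compactness elsewhere now give a finite $C_1$ with
$$\mathrm{dist}(\theta',[\theta])\le C_1\|\Xi p(\theta')-\Xi p(\theta)\|\qquad(\theta'\in\Theta).$$
For $\theta'=\theta^i$, the right side is at most $2C_1\|\mu_i-\Xi p(\theta)\|$. The vector $\mu_i$ averages $i$ bounded i.i.d. vectors with mean $\Xi p(\theta)$. Hoeffding's inequality and the strong law finish the proof. ∎

### E. Proof of Theorem 5

Let $U$ consist of the visible cells and their neighbors, so $|U|\le(\Delta+1)v$. Let $Z=S\setminus U$, and choose an independent set $\mathcal I\subseteq Z$ with $|\mathcal I|\ge|Z|/(\Delta+1)$. For $f:S\to\mathbb R$ with $\|f\|_\infty=1$, supported on $\mathcal I$, put
$$r_f=f-\log\big((I+W)e^f\big).$$
This reward is bounded in terms of $\Delta$. It has $\lambda=1$ and $\psi=e^f$. Its patrol $P=P_f$ is reversible, with conductances $(I+W)(s,s')e^{f(s)+f(s')}$ and vertex weights $\pi(s)\in[e^{-2},e^2(\Delta+1)]$.

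*Separation.* Replacing $f$ by $-f$ if necessary, take $s$ with $f(s)=1$, and let $D$ be its degree. Then
$$r_f(s)-r_{-f}(s)=\log\frac{e(1+eD)}{e+D}\ge1.$$
Both Perron roots equal $1$, so $r_f-r_{-f}$ is nonpositive somewhere. Its distance from the constants is at least $1/2$.

*Spectrum.* For real $h$ supported on $Z$, apply Cauchy–Schwarz along a path from a maximizer of $|h|$ to $U$. This gives
$$\langle h,(I\pm P)h\rangle_\pi\ge e^{-2}\sum_{\text{edges }ss'}\big(|h(s)|-|h(s')|\big)^2\ge e^{-2}\|h\|_\infty^2/n.$$
Hence the spectrum of $P_{ZZ}$ lies in $[-1+\eta,1-\eta]$, where $\eta=e^{-4}/((\Delta+1)n^2)$.

*Approximation.* Let $L=\lceil\operatorname{artanh}(1-\eta)\rceil=O_\Delta(\log n)$ and $a_j=\tanh j$. For an integer $k\ge1$, put $m=k(2L+1)$ and
$$\Pi(x)=\prod_{j=-L}^L(1-a_jx)^k,\qquad\beta(x)=\Pi(x)^{-1}\prod_{j=-L}^L(x-a_j)^k.$$
On the unit circle, $|\beta|=1$. At $x=\tanh\xi$, the $j$-th factor of $\beta$ has modulus $|\tanh(\xi-j)|^k$. Since $\tanh(1/2)<1/2$, we have $|\beta|\le2^{-k}$ on $[-1+\eta,1-\eta]$. For $|u|=1$,
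$$\frac1{u-x}=\frac{A_u(x)}{\Pi(x)}+\frac{\beta(x)}{\beta(u)(u-x)},\tag{7}$$
where $A_u$ is a polynomial of degree less than $m$.

*Matching.* Take the largest $k$ with $(m+1)|U|^2<|\mathcal I|$. Then $k\ge c_1n/(v^2\log n)-C_1$ for constants depending on $\Delta$. If no $k\ge1$ qualifies, the claimed bound exceeds $1$ for suitable $C$, and we may take $f$ to be the indicator of any cell.

Otherwise consider the continuous map
$$f\mapsto\Big(P_{UU},\ \big(P_{UZ}P_{ZZ}^{\,i}\Pi(P_{ZZ})^{-1}P_{ZU}\big)_{0\le i<m}\Big)\in\mathbb R^{(m+1)|U|^2}.$$
Its domain is a sphere of dimension $|\mathcal I|-1$. By the Borsuk–Ulam theorem, it takes the same value at some $f$ and $-f$.

The coefficients in $u$ of
$$P_{UU}+P_{UZ}(uI-P_{ZZ})^{-1}P_{ZU}$$
give the joint law of the time and place of the next visit to $U$. Substitute (7). The matched terms agree for $f$ and $-f$. On $|u|=1$, each remainder has $\ell^2(\pi)$ operator norm at most $2^{-k}/\eta$, and hence entries at most $2^{-k}/\eta^2$. By Cauchy's formula, corresponding passage probabilities differ by at most $\delta=2^{1-k}/\eta^2$.

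*Coupling.* The visible record of $N$ steps is determined by the visits to $U$ up to time $N$. Treat all passage times longer than $N$ as one outcome. Each passage can then be coupled with failure probability at most $Nn\delta$, and at most $N$ passages are needed. The total variation distance is at most
$$N^2n\delta=O_\Delta(N^2n^52^{-k}),$$
which proves the theorem with $r=r_f$ and $r'=r_{-f}$. ∎
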